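\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\mathrm{O}_p}
\newcommand{\Pol}{\mathrm{P}_p}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Finding the Facets of Orbisacks via Row-Wise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Kaibel and Loos that orbisacks are described by block inequalities and bounds, and that exactly two of these inequalities are redundant. The idea is to compare, in every row, the two coefficients of an unknown facet. The outcomes name a block inequality that is tight on the whole facet. The proof uses no extended formulation, no total unimodularity, and no induction on the number of rows.
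\end{abstract}

\section{Introduction}

A common way to remove symmetric solutions from an integer program is to require that two vectors of binary variables be ordered lexicographically. The convex hull of all such ordered pairs is called an \emph{orbisack} (see, e.g., \cite{HP19} for its role in symmetry handling). Kaibel and Loos~\cite[Theorem~5.1]{KL11} determined its facets. Apart from bounds on the variables, they are given by the exponentially many \emph{block inequalities}.

The proof in~\cite{KL11} passes through two auxiliary polytopes. One of them is described by a totally unimodular system, and a lifting argument transfers this description to the other. A second, recursively defined and piecewise affine lifting then leads to the orbisack, and the block inequalities appear when that recursion is expanded. Alternatively, one may view the orbisack as a knapsack polytope with divisible weights and specialize the inductive description of all such polytopes by Pochet and Weismantel~\cite{PW98}. The work then lies in their general theorem.

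In this paper, we argue in the original space, using only the fact that a full-dimensional polytope is described irredundantly by one inequality for each facet. We write down the minimum of a nonnegative linear function over the vertices with a given critical row (Section~\ref{sec:orbisacks}). This formula shows that the block inequalities are valid and tells us where they are tight (Section~\ref{sec:block}). It also shows that every facet not defined by a bound lies in the face of a block inequality (Section~\ref{sec:facets}). For this we never have to compute the coefficients of the facet, nor to compare coefficients from different rows.

The general strategy of exhibiting one inequality that is tight at all optimal solutions is classical; it is known in particular from Lov\'asz's proof~\cite{Lov79} of the matching polytope theorem. Critical rows and block inequalities are taken from~\cite{KL11}. So is the idea of checking validity for each critical row separately, which Section~\ref{sec:block} merely condenses. Our contribution is the argument of Section~\ref{sec:facets}.

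The theorem also appears in the dissertation of Loos~\cite{Loos11}. As we recall, that work offers further proofs, one of them combinatorial. We were not able to consult it, so we make no comparison with those proofs and claim no priority for the idea of arguing in the original space.

\section{Orbisacks}
\label{sec:orbisacks}

Let $p\ge 1$ and $[p]=\{1,\dots,p\}$. The orbisack $\Orb$ is the convex hull of those $x\in\{0,1\}^{[p]\times[2]}$ in which column one is lexicographically greater than or equal to column two. We complement the second column, i.e., we use the coordinates
\[
 z_{i,1}=x_{i,1},\qquad z_{i,2}=1-x_{i,2},
\]
and we write $\Pol$ for the orbisack in these coordinates. A 0/1-matrix is a vertex of $\Pol$ if and only if above each row $(0,0)$ there is some row $(1,1)$. Hence changing a zero of a vertex into a one yields a vertex again. Moreover, $\Pol$ is full-dimensional, as it contains all 0/1-matrices with at most one zero.

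The \emph{critical row} of a vertex is the index of its first row $(1,1)$, or $p+1$ if there is none. The set $\Z_k$ of vertices with critical row $k\in[p+1]$ thus consists of the 0/1-matrices with exactly one entry one in each row $i<k$, two ones in row $k$ (if $k\le p$), and arbitrary rows $i>k$.

For a nonnegative matrix $c\in\R^{[p]\times[2]}$, let $m_i(c)$ and $M_i(c)$ be the minimum and the maximum of its $i$-th row, and put $m_{p+1}(c)=M_{p+1}(c)=0$. The rows of a matrix in $\Z_k$ can be chosen independently, so
\begin{equation}\label{eq:f}
 f_k(c):=\min_{z\in\Z_k}\scal{c}{z}=M_k(c)+\sum_{i\le k}m_i(c)\,.
\end{equation}
We call a vertex $z\in\Z_k$ \emph{$c$-cheap} if $\scal{c}{z}=f_k(c)$. This is the case if and only if
\begin{itemize}
 \item[(A)] in each row $i<k$, the one of $z$ is at a position with $c_{i,j}=m_i(c)$, and
 \item[(B)] in each row $i>k$, the ones of $z$ are at positions with $c_{i,j}=0$.
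\end{itemize}

\section{Block Inequalities}
\label{sec:block}

A vector $\tau\in\{0,1,2,3\}^p$ is \emph{feasible} of \emph{height} $n\in[p]$ if its nonzero components are exactly $\tau_1,\dots,\tau_n$ and $\tau_1=\tau_n=3$. For such a vector we define $\alpha_{p+1},\alpha_p,\dots,\alpha_1$ by
\begin{equation}\label{eq:alpha}
 \alpha_n=1\qquad\text{and}\qquad
 \alpha_k=\sum_{i>k\,:\,\tau_i=3}\alpha_i\quad\text{for }k\ne n\,.
\end{equation}
Thus $\alpha_k$ is positive for $k\le n$ and zero for $k>n$. The \emph{block inequality} of $\tau$ is $\scal{a}{z}\ge b$, where
\[
 (a_{i,1},a_{i,2})=
 \begin{cases}
  (0,0)&\text{if }\tau_i=0\\
  (\alpha_i,0)&\text{if }\tau_i=1\\
  (0,\alpha_i)&\text{if }\tau_i=2\\
  (\alpha_i,\alpha_i)&\text{if }\tau_i=3
 \end{cases}
 \qquad\text{and}\qquad
 b=\sum_{i\,:\,\tau_i=3}\alpha_i\,.
\]
These are the block inequalities of~\cite{KL11}. Indeed, \eqref{eq:alpha} says that $\alpha_{n-1}=1$ (if $n>1$), and that for $k<n-1$ we have $\alpha_k=2\alpha_{k+1}$ if $\tau_{k+1}=3$ and $\alpha_k=\alpha_{k+1}$ otherwise. In the original coordinates, the inequality reads
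\[
 -\sum_{i\,:\,\tau_i\in\{1,3\}}\alpha_i x_{i,1}
 +\sum_{i\,:\,\tau_i\in\{2,3\}}\alpha_i x_{i,2}
 \ \le\ \sum_{i\,:\,\tau_i=2}\alpha_i\,.
\]

We have $M_i(a)=\alpha_i$ for all $i$, while $m_i(a)$ is $\alpha_i$ if $\tau_i=3$ and zero otherwise. For every $k\in[p+1]$, equations \eqref{eq:f} and~\eqref{eq:alpha} therefore give
\[
 f_k(a)-b=\alpha_k-\sum_{i>k\,:\,\tau_i=3}\alpha_i=
 \begin{cases}
  1&\text{if }k=n\\
  0&\text{otherwise.}
 \end{cases}
\]
This proves the following.

\begin{proposition}[see also Kaibel and Loos~\cite{KL11}]\label{prop:tight}
 A block inequality $\scal{a}{z}\ge b$ of height $n$ is valid for $\Pol$. It is tight at a vertex if and only if that vertex is $a$-cheap and does not belong to $\Z_n$.
\end{proposition}

\section{Facets of Orbisacks}
\label{sec:facets}

Let $F$ be a facet of $\Pol$ that is not defined by any of the bounds $0\le z_{i,j}\le 1$, and let $\scal{c}{z}\ge\gamma$ be a valid inequality defining it. We have $c\ge 0$: since zeros of vertices may be changed into ones, $c_{i,j}<0$ would force $z_{i,j}=1$ on $F$. We also have $\gamma>0$, since otherwise any positive entry $c_{i,j}$ would force $z_{i,j}=0$ on $F$.

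Let $r\in[p+1]$ be the smallest index with $M_r(c)=0$. Because of
\[
 \sum_{i<r}m_i(c)=f_r(c)\ge\gamma>0\,,
\]
there is a largest index $n<r$ with $m_n(c)>0$. By~\eqref{eq:f}, it satisfies
\begin{equation}\label{eq:gap}
 f_n(c)=f_r(c)+M_n(c)>\gamma\,.
\end{equation}
Let $\scal{a}{z}\ge b$ be the block inequality of height $n$ with
\[
 \tau_i=
 \begin{cases}
  1&\text{if }c_{i,1}>c_{i,2}\\
  2&\text{if }c_{i,1}<c_{i,2}\\
  3&\text{if }c_{i,1}=c_{i,2}
 \end{cases}
 \qquad\text{for }1<i<n\,.
\]

Then every $c$-cheap vertex is $a$-cheap. Condition~(A) passes from $c$ to $a$ because in each row the two entries of $a$ are either equal or ordered like those of $c$. Condition~(B) never concerns the first row, and in all other rows $c_{i,j}=0$ implies $a_{i,j}=0$. Indeed, for $1<i<n$ we have $M_i(c)>0$, so a zero of $c$ is the strictly smaller entry of its row; row $n$ of $c$ has no zero; and below row $n$ the matrix $a$ vanishes.

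The vertices of $F$ are $c$-cheap, as they minimize $\scal{c}{z}$ over all of $\Pol$, and by~\eqref{eq:gap} none of them belongs to $\Z_n$. By Proposition~\ref{prop:tight}, they all lie in the proper face defined by $\scal{a}{z}\ge b$. Being a facet, $F$ equals this face. We have arrived at the first statement of the theorem.

\begin{theorem}[Kaibel and Loos~\cite{KL11}]
 For every $p\ge 1$, the orbisack $\Orb$ is the set of solutions of the system formed by all block inequalities and the bounds $0\le x_{i,j}\le 1$. Exactly two inequalities of this system are redundant, namely $x_{1,1}\ge 0$ and $x_{1,2}\le 1$.
\end{theorem}

\begin{proof}
We have seen that the system is valid and contains an inequality for every facet, so it describes the polytope. The two exceptional bounds are $z_{1,1}\ge 0$ and $z_{1,2}\ge 0$. Both follow from the upper bounds and the block inequality of height one, which is $z_{1,1}+z_{1,2}\ge 1$.

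For each of the other bounds, and for the block inequality of height one, we modify the all-ones matrix into a point that violates this inequality only.
\begin{itemize}
 \item For $z_{i,j}\le 1$, raise the entry $(i,j)$ to $2$. This preserves the block inequalities, as their coefficients are nonnegative.
 \item For $z_{i,j}\ge 0$ with $i>1$, lower the entry $(i,j)$ to $0$. Every block inequality then has left-hand side at least $f_{p+1}(a)+\alpha_1>b$, so the entry can be lowered a little further.
 \item For $z_{1,1}+z_{1,2}\ge 1$, replace the first row by $(0,0)$. In any other block inequality, \eqref{eq:alpha} shows that the rows $i>1$ with $\tau_i=3$ still contribute $2\alpha_1=b$.
\end{itemize}

Now let $\scal{a}{z}\ge b$ be a block inequality of height $n>1$. No other inequality of the system has the same support, so it suffices to show that it defines a facet. To this end, let $d\in\R^{[p]\times[2]}$ be such that $\scal{d}{z}$ is constant on its face. We show that $d$ is a multiple of $a$. By Proposition~\ref{prop:tight}, the face contains the $a$-cheap vertices of $\Z_k$ for all $k\ne n$.

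The $a$-cheap vertices in $\Z_1$ have arbitrary entries wherever $a$ vanishes, so $d$ vanishes at these positions. The $a$-cheap vertices in $\Z_{p+1}$ may have their one at either position of a row with $\tau_i=3$, so $d_{i,1}=d_{i,2}$ in these rows. Thus $d$ arises from $a$ by replacing $\alpha_1,\dots,\alpha_n$ with some real numbers $\delta_1,\dots,\delta_n$. For $k<n$, equating the values of $\scal{d}{z}$ at $a$-cheap vertices in $\Z_k$ and in $\Z_{p+1}$ yields
\[
 \delta_k+\sum_{i\le k\,:\,\tau_i=3}\delta_i=\sum_{i\,:\,\tau_i=3}\delta_i\,,
 \qquad\text{i.e.,}\qquad
 \delta_k=\sum_{i>k\,:\,\tau_i=3}\delta_i\,.
\]
This is the recursion in~\eqref{eq:alpha}, whence $d=\delta_n a$.
\end{proof}

\section{Conclusions}

Although the facets of orbisacks have exponentially large coefficients, the size of these coefficients plays no role in recognizing them. Whether a vertex is cheap depends only on where the objective function vanishes and on which of its two entries is smaller in each row. The block inequalities provide enough such patterns to match every facet other than the bounds. This observation replaces the two extended formulations and the two liftings of~\cite{KL11}. Those constructions keep their own interest, since they also yield formulations of linear size, which our argument does not provide.

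\end{document}
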